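\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Claim}{Claim}[section]
\newtheorem{Fact}{Fact}[section]
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Jointly Training Autoencoders at Near-Linear Width:\\ A Smoothed Neural Tangent Kernel Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How wide must a two-layer ReLU autoencoder be for gradient descent to fit $n$ samples in $\R^d$? When both layers are trained, Nguyen, Wong and Hegde gave the bound $O(nd\lambda_n^3/(\lambda_0^4\delta^2))$. Here $\lambda_n$ is the squared spectral norm of the data, $\lambda_0$ is the least eigenvalue of the limiting kernel, and $\delta$ is the failure probability. For uniformly random data with $d\le n\le d^{O(1)}$, this is of order $n^4/d^2$.

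We prove linear convergence at width $\Ot(nd)$, with the same network, the same initialization and one step size for both layers. The result holds for every dataset after a random perturbation of inverse polylogarithmic size, provided that $d$ is at least logarithmic in $n$. For networks with one output the width is $\Ot(n)$, which improves Razborov's bound $\Ot(n+n^4/d^4)$ for uniformly random data. For unperturbed data we obtain the width $O(nd\lambda_n\lambda_0^{-2}\log(2/\delta))$.

All bounds cover gradient flow and gradient descent with an explicit small constant step size. For uniformly random data an inverse polynomial step size suffices. The main ingredient is a lower bound on the decoder kernel that holds on a ball of nearly the largest possible radius around the initialization.
\end{abstract}

\section{Introduction}

Wide neural networks fit their training data under gradient descent, although their loss is not convex. The neural tangent kernel (NTK) \cite{jacot} gives one explanation: as long as its least eigenvalue stays away from zero, the loss decays geometrically. Du et al.\ \cite{du} proved this for two-layer ReLU networks of width of order $n^6$, where $n$ is the sample size. Oymak and Soltanolkotabi \cite{os} reduced the requirement substantially. Nguyen, Wong and Hegde \cite{nwh} brought the analysis to autoencoders. They observed that under joint training one may rely on the decoder's part of the kernel, which is Lipschitz in the weights.

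These widths far exceed what is needed at initialization, where about $n/\lambda_0$ units already make the decoder kernel positive definite. The excess is spent on keeping the kernel close to its initial value. Smaller widths are known when the output layer is initialized at a smaller scale or trained faster, so that the hidden layer hardly moves \cite{qn,pc,raz}. In the balanced setting of \cite{du,nwh}, the best bound we know for a single output and uniformly random data still grows like $n^4/d^4$ \cite{raz}.

\paragraph{Our contributions.} We keep the model and initialization of \cite{nwh} and allow $q$ outputs. The autoencoder is the case $q=d$.
\begin{enumerate}
\item For randomly perturbed data and width $m$ nearly linear in $n$, we bound the decoder kernel from below on a Frobenius ball of radius nearly $\sqrt m$. The width and the radius are both optimal up to polylogarithmic factors.
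\item We deduce linear convergence at width $\Ot(nq)$. This width does not involve the spectral norm of the data.
\item Under the assumptions of \cite{nwh} alone, we reduce their width by a factor $(\lambda_n/\lambda_0)^2$ and replace $\delta^{-2}$ by $\log(2/\delta)$.
\item We give two analyses of constant-step gradient descent that do not require the Jacobian to stay near its initial value.
\end{enumerate}

\paragraph{Techniques.} We combine the decoder kernel of \cite{nwh} with the small-ball method \cite{kom}, and discard the units that move far. Razborov \cite{raz} also discards units, for the first-layer kernel. For a unit vector $v$, we show that $\sum_i v_i\max(w^\top x_i,0)$ is, with inverse polylogarithmic probability, large on a whole ball around a Gaussian point $w$. There are three steps.
\begin{enumerate}[label=(\roman*)]
\item A high-order finite difference removes the correlations between samples. This shows that the function is often large at $w$ itself.
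\item The high-frequency part of the function changes by a small \emph{additive} amount on the ball. Here we use the passage from Rademacher averages to uniform covers found in \cite{sst}.
\item The low-frequency part may be very large, but it changes by a small \emph{relative} amount. This follows from an inequality of Kelley and Meka \cite{km}, which builds on work of Kane \cite{kane}.
\end{enumerate}

\section{Overview of main results}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the entrywise product. The matrix $X_S$ consists of the columns of $X$ indexed by $S$. The letters $C,c$ denote positive absolute constants that may change between occurrences. The notation $\Ot$ hides polylogarithmic factors, and $\delta\in(0,1)$ is a failure probability.

\subsection{Two-layer autoencoders}

Let $\phi(z)=\max(z,0)$. Let $X=[x_1,\dots,x_n]\in\R^{d\times n}$ hold the inputs, and let $Y\in\R^{q\times n}$ hold arbitrary targets of norm at most one. For $W=[w_1,\dots,w_m]\in\R^{d\times m}$ and $A\in\R^{q\times m}$, the outputs and the loss are
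\[
U=\frac1{\sqrt{mq}}A\phi(W^\top X),\qquad L(W,A)=\frac12\|Y-U\|_F^2 .
\]
The autoencoder of \cite{nwh} has $q=d$ and $Y=X$. As there, the entries of $W(0)$ are standard Gaussian and those of $A(0)$ are uniform signs, all independent of each other and of the data. We put $\lambda_n=\|X\|^2$.

\begin{Assumption}[Arbitrary data]\label{as:fixed}
The $x_i$ are unit vectors, and $\lambda_0:=\lambda_{\min}\big(\E_w[\phi(X^\top w)\phi(X^\top w)^\top]\big)>0$ for $w\sim\cN(0,I)$.
\end{Assumption}

This is implied by the assumptions of \cite{nwh}, whose $\lambda_0$ is no larger than ours. Note that $\lambda_0\le1/2$ and $\max(1,n/d)\le\lambda_n\le n$. The alternative assumption is a model of smoothed analysis \cite{st}. A similar model was used in \cite{psg} to study kernels at initialization.

\begin{Assumption}[Perturbed data]\label{as:smooth}
Let $\sigma\in(0,1]$, and let $b_1,\dots,b_n$ be arbitrary vectors of norm at most one. The inputs are $x_i=\xi_i/\|\xi_i\|$ with independent $\xi_i\sim\cN(b_i,\sigma^2I/d)$. With
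\[
\ell=\log\frac{en}{\sigma\delta},\qquad \Gamma=\lceil C_0\ell/\sigma\rceil,
\]
the dimension satisfies $d\ge C_0\ell$.
\end{Assumption}

Here $C_0$ is a large absolute constant. It is chosen last, and no constant $C,c$ depends on it. The perturbation has norm about $\sigma$, and the $b_i$ may be clustered or even equal. Taking all $b_i=0$ and $\sigma=1$ gives the uniform distribution on the sphere.

Under Assumption \ref{as:smooth}, let $\kappa\in[1,n]$ be any number such that
\begin{equation}\label{eq:kappa}
\max_{|S|\le2d}\|X_S\|^2\le\kappa\qquad\text{with probability at least }1-\delta/10 .
\end{equation}
One can always take $\kappa=\min(n,2d)$. For uniform data one can take $\kappa\le C\ell$ (Claim \ref{cl:position}).

\subsection{Learning dynamics}

Write $\theta=(W,A)$, with the Euclidean norm on all entries. Gradient descent is the iteration $\theta(k+1)=\theta(k)-\eta\nabla L(\theta(k))$. A gradient flow is an absolutely continuous curve with $\dot\theta=-\nabla L(\theta)$ almost everywhere. In both, each occurrence of $\phi'(0)$ may take any value in $[0,1]$, and our results hold for all such choices.

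\begin{Theorem}[Informal version of Theorems \ref{thm:flow} and \ref{thm:gd}, perturbed data]\label{thm:inf1}
Under Assumption \ref{as:smooth}, let $m\ge nq\,\mathrm{poly}(\Gamma)$. With probability at least $1-\delta$, gradient flow and gradient descent with a small constant step size converge linearly to zero loss. If $m\ge nq\kappa^3\,\mathrm{poly}(\Gamma)$, an inverse polynomial step size suffices. In particular, on uniform data, width $\Ot(nq)$ gives loss $\varepsilon$ after $\mathrm{poly}(n,\ell)\log(2/\varepsilon)$ steps, for every $\varepsilon\in(0,1)$.
\end{Theorem}

\begin{Theorem}[Informal version of Theorems \ref{thm:flow} and \ref{thm:gd}, arbitrary data]\label{thm:inf2}
Under Assumption \ref{as:fixed}, consider an autoencoder with $m\ge Cnd\lambda_n\lambda_0^{-2}\log(2/\delta)$. With probability at least $1-\delta$, gradient flow and gradient descent with a small constant step size converge linearly to zero loss.
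\end{Theorem}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Data & Reference & Single output & Autoencoder\\
\hline\hline
Arbitrary & \cite{du} & $n^6/\lambda_0^4$ & --\\
 & \cite{nwh} & $n\lambda_n^3/\lambda_0^4$ & $nd\lambda_n^3/\lambda_0^4$\\
 & This work$^*$ & $n\lambda_n/\lambda_0^2$ & $nd\lambda_n/\lambda_0^2$\\
\hline
Uniform, $d\le n\le d^{O(1)}$ & \cite{nwh} & $n^4/d^3$ & $n^4/d^2$\\
 & \cite{raz} & $n+n^4/d^4$ & --\\
\hline
Uniform, $n\le e^{cd}$ & This work & $n$ & $nd$\\
\hline
Perturbed, $n\le e^{cd}$ & This work$^*$ & $n$ & $nd$\\
 & This work & $n\kappa^3$ & $nd\kappa^3$\\
\hline
\end{tabular}
\caption{\small Sufficient widths for joint training with one step size, up to polylogarithmic factors, for fixed $\delta$ and $\sigma$. Starred rows hold for gradient flow and for the step sizes of Theorem \ref{thm:gd}(a), which need not be inverse polynomial.}
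\label{tab}
\end{table}

\paragraph{Comparisons with existing work.} Table \ref{tab} lists results for the balanced setting. The closest work on random data is Razborov's \cite{raz}. With equal step sizes his width is near-linear only for $n$ up to about $d^{4/3}$. He also obtains near-linear width when the step size of the output layer is larger by a factor of about $1+n/d$. Theorem \ref{thm:inf1} needs neither restriction.

Other bounds concern different settings. Under LeCun initialization, Nguyen \cite{qn} obtains width of order $n^2/\lambda_0^2$. Polaczyk and Cyranka \cite{pc} improve this to $\Ot(n^{5/4})$ for sub-Gaussian data, with an unquantified step size that depends on the target accuracy. Munteanu et al.\ \cite{mosw} obtain quadratic width by pairing the initial weights and training the first layer. For smooth activations, see \cite{bam} for gradient descent and \cite{tsip} for Langevin dynamics.

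The gradient flow part of Theorem \ref{thm:inf2} combines two known ideas: perturbing the singular values of the feature matrix \cite{qn}, and bounding the path length through a Polyak--\L{}ojasiewicz inequality \cite{os2}. The new ingredients are Theorem \ref{thm:kernel} and the discrete analysis.

Our results have limitations. The step sizes are smaller than the one stated in \cite{nwh}; see Remark \ref{rem:step}. The powers of $\Gamma$ are large and not optimized, so Theorem \ref{thm:inf1} is of asymptotic interest. Finally, the full NTK of an autoencoder has size $nd\times nd$ and rank at most $2md$, so any argument through its least eigenvalue needs $m\ge n/2$. We match this dependence on $n$, but we do not know whether the factor $d$ can be removed.

\section{The Neural Tangent Kernel Near Initialization}

Up to the factor $1/q$, the NTK is the sum of a positive semi-definite encoder term and the decoder term $H(W)\otimes I_q$ \cite{nwh}. Here $H(W)=\frac1m\phi(X^\top W)\phi(W^\top X)$, so that
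\[
v^\top H(W)v=\frac1m\sum_{r=1}^m g_v(w_r)^2,\qquad g_v(w):=\sum_{i=1}^nv_i\phi(w^\top x_i).
\]

\subsection{Arbitrary data}

\begin{Lemma}\label{lm:fixed}
Under Assumption \ref{as:fixed}, let $m\ge C\frac n{\lambda_0}\log\frac n{\lambda_0}\log\frac{2n}\delta$. With probability at least $1-\delta/2$, we have $H(W)\succeq\frac23\lambda_0I$ whenever $\|W-W(0)\|_F\le0.1\sqrt{m\lambda_0/\lambda_n}$.
\end{Lemma}
\begin{proof}
Replace a summand $\phi(X^\top w_r)\phi(X^\top w_r)^\top$ by zero if $\|X^\top w_r\|_\infty^2>C\log(n/\lambda_0)$. Since $\E\|X^\top w_r\|^4\le3n^2$, the Cauchy--Schwarz inequality shows that its mean changes by at most $0.01\lambda_0$ in norm. The truncated summands have norm at most $Cn\log(n/\lambda_0)$. By Fact \ref{f:chernoff}, $H(W(0))\succeq0.9\lambda_0I$ with probability at least $1-\delta/2$.

Next, $\|\phi(W^\top X)-\phi(W(0)^\top X)\|_F\le\sqrt{\lambda_n}\|W-W(0)\|_F$. So on the stated ball the least singular value of $\phi(W^\top X)$ is at least $(\sqrt{0.9}-0.1)\sqrt{m\lambda_0}\ge\sqrt{2m\lambda_0/3}$.
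\end{proof}

\subsection{Perturbed data}

For perturbed data we remove $\lambda_n$ from the radius.

\begin{Theorem}[Uniform lower bound on the decoder kernel]\label{thm:kernel}
Under Assumption \ref{as:smooth}, let $m\ge n\Gamma^{11}$. With probability at least $1-\delta/2$ over the data and $W(0)$,
\[
H(W)\succeq\Gamma^{-22}I\qquad\text{whenever}\qquad\|W-W(0)\|_F\le\Gamma^{-35}\sqrt m .
\]
\end{Theorem}

\begin{Remark}
Both conditions are sharp up to powers of $\Gamma$. The matrix $H(W)$ is singular if $m<n$. It also becomes singular if each $w_r(0)$ is moved by $-\phi(w_r(0)^\top x_1)x_1$, a change of Frobenius norm about $\sqrt{m/2}$.
\end{Remark}

We prove the theorem through Lemmas \ref{lm:small}, \ref{lm:rough} and \ref{lm:robust}. They use the following claim, proved in Appendix \ref{app:claims}.

\begin{Claim}\label{cl:position}
With probability at least $1-\delta/10$, all of the following hold.
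\begin{enumerate}[label=(\alph*)]
\item $\|\xi_i\|\le3$ for every $i$.
\item Each $\xi_i$ is at distance at least $\sigma/2$ from the span of any three or fewer of the others. In particular, $\|\xi_i\|\ge\sigma/2$.
\item For every unit vector $u$, fewer than $2d$ indices satisfy $|u^\top x_i|\le\sigma^2/(600n^2)$.
\item For uniform data, $\max_{|S|\le2d}\|X_S\|^2\le C\ell$.
\end{enumerate}
\end{Claim}

Set $\epsilon=\Gamma^{-30}$ and $\nu=(n\Gamma)^{-100}$. For any fixed $c$ we have $e^{-c\sigma\Gamma}\le\nu$ once $C_0$ is large. Call a function $\chi:\R\to[-1,1]$ \emph{oscillating} if $|\E\chi(z)|\le\nu$ for every Gaussian $z$ of arbitrary mean and variance at least $\sigma^2/36$. If $\chi$ is oscillating and a scalar $z$ and a vector $z'$ are jointly Gaussian, conditioning on $z'$ gives
\begin{equation}\label{eq:decouple}
|\E[\chi(z)f(z')]|\le\nu\qquad\text{whenever }|f|\le1\text{ and }\mathrm{Var}(z\mid z')\ge\sigma^2/36 .
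\end{equation}
In the rest of this section, $w\sim\cN(0,I_d)$.

\begin{Lemma}\label{lm:small}
If (a) and (b) hold, then $\Prob_w[|g_v(w)|\ge\Gamma^{-6}]\ge\Gamma^{-9}$ for every unit vector $v$.
\end{Lemma}
\begin{proof}
For $|u|\le\Gamma^{-2}$ define
\[
\chi_u(z)=2^{-\Gamma}\sum_{j=0}^\Gamma(-1)^j\binom\Gamma j\phi(z+ju).
\]
We have $\phi(z)-2\phi(z+u)+\phi(z+2u)=\max(|u|-|z+u|,0)$. So $\chi_u$ is piecewise linear and supported between $0$ and $-\Gamma u$. Its interior nodes are $-(j+1)u$ for $0\le j\le\Gamma-2$, with values $(-1)^j2^{-\Gamma}\binom{\Gamma-2}j|u|$. The maximum of $|\chi_u|$ therefore lies between $|u|/(4\Gamma)$ and $|u|$. Within distance $|u|/4$ of a maximizer, $|\chi_u|$ is at least half its maximum. As the support lies in $[-1,1]$,
\begin{equation}\label{eq:chi}
|\chi_u|\le\Gamma^{-2},\qquad\E_{z\sim\cN(0,1)}\chi_u(z)^2\ge c|u|^3\Gamma^{-2}.
\end{equation}

The function $\chi_u$ is oscillating. Indeed, convolve $\phi$ with the $\cN(0,\varsigma^2)$ density, where $\varsigma\ge\sigma/6\ge1/\Gamma$. The second derivative of the result is that density. By Fourier inversion, the $\Gamma$-th derivative is bounded by $\varsigma^{1-\Gamma}\Gamma^{\Gamma/2}\le\Gamma^{3\Gamma/2}$. So the corresponding Gaussian average of $\chi_u$ has absolute value at most $2^{-\Gamma}|u|^\Gamma\Gamma^{3\Gamma/2}\le\nu$.

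Let $w'$ be an independent copy of $w$, and put $u_i=\Gamma^{-3}x_i^\top w'$. The variable $\sum_iv_i^2\mathbf 1[|x_i^\top w'|\ge1/2]$ lies in $[0,1]$ and has mean above $0.6$. Hence, with probability at least $0.4$, it is at least $1/4$ and also $\max_i|u_i|\le\Gamma^{-2}$. Fix such a $w'$. Write $\chi_i=\chi_{u_i}(w^\top x_i)$ and
\[
F=\sum_iv_i\chi_i=2^{-\Gamma}\sum_{j=0}^\Gamma(-1)^j\binom\Gamma jg_v(w+j\Gamma^{-3}w').
\]
By \eqref{eq:chi}, $V:=\sum_iv_i^2\E_w\chi_i^2\ge c\Gamma^{-11}$.

By (a) and (b), each $x_i$ is at distance at least $\sigma/6$ from the span of any three others. So \eqref{eq:decouple} applies to every term of $F^2$ or $F^4$ in which some index occurs exactly once. This gives
\[
\E_wF^2\ge V-n\nu\ge V/2,\qquad
\E_wF^4\le3\,\E_w\Big(\sum_iv_i^2\chi_i^2\Big)^2+n^2\nu\le4\Gamma^{-4}V .
\]
By the Paley--Zygmund inequality, $|F|\ge\sqrt V/2\ge2\Gamma^{-6}$ with probability at least $V\Gamma^4/64\ge c\Gamma^{-7}$. In that case $|g_v(w+j\Gamma^{-3}w')|\ge2\Gamma^{-6}$ for some $j$.

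Now average over $w'$. Each $w+j\Gamma^{-3}w'$ is distributed as $w$ times a constant in $[1,2]$, and $g_v$ is positively homogeneous. Therefore $(\Gamma+1)\Prob_w[|g_v(w)|\ge\Gamma^{-6}]\ge c\Gamma^{-7}$.
\end{proof}

Next we split the activation at frequency $\Gamma$. The identity $\int_0^\infty(1-\cos\omega z)\omega^{-2}d\omega=\pi|z|/2$ gives $\phi=\varphi+\psi$, where
\begin{equation}\label{eq:split}
\varphi(z)=\frac z2+\frac1{\pi\Gamma}+\frac1\pi\int_0^\Gamma\frac{1-\cos\omega z}{\omega^2}d\omega,\qquad
\psi(z)=-\frac1\pi\int_\Gamma^\infty\frac{\cos\omega z}{\omega^2}d\omega .
\end{equation}
We have $|\psi|\le1/(\pi\Gamma)$, and $\psi$ is oscillating because $e^{-\sigma^2\Gamma^2/72}\le\nu$. It is also $\frac12$-Lipschitz. Indeed, it is even, and for $z>0$ we have $\psi'(z)=\frac12-\frac1\pi\int_0^{\Gamma z}\frac{\sin\omega}\omega d\omega$, where the integral lies in $[0,\pi]$. Define
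\[
\osc_v(w)=\sup_{\|\Delta\|\le\epsilon}\Big|\sum_iv_i\big[\psi((w+\Delta)^\top\xi_i)-\psi(w^\top\xi_i)\big]\Big| .
\]
The Lipschitz bound on this quantity has order $\epsilon\sqrt{\lambda_n}\|v\|$. The next lemma replaces $\sqrt{\lambda_n}$ by a polylogarithmic factor, on average over $w$.

\begin{Lemma}\label{lm:rough}
With probability at least $1-\delta/10$ over the data, if (a) holds then
\[
\E_w\osc_v(w)\le C\ell^{3/2}\epsilon\|v\|\qquad\text{for all }v\in\R^n .
\]
\end{Lemma}
\begin{proof}
Draw auxiliary independent standard Gaussian vectors $\bar w_1,\dots,\bar w_n$. Let $\cF$ consist of the functions
\[
f(\xi)=\frac1n\sum_{r=1}^ns_r\big[\psi((\bar w_r+\Delta_r)^\top\xi)-\psi(\bar w_r^\top\xi)\big],\qquad s_r=\pm1,\quad\|\Delta_r\|\le\epsilon .
\]
Put $Q^2=\sup_{f\in\cF}\sum_if(\xi_i)^2$. Then
\[
\frac1n\sum_r\osc_v(\bar w_r)=\sup_{f\in\cF}\sum_iv_if(\xi_i)\le\|v\|Q,
\]
so it suffices to bound $\E_{\bar w}Q$. Note that $|f(\xi)|\le2\epsilon$ when $\|\xi\|\le3$.

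\emph{Step 1: second moments.} By Fact \ref{f:rmt}, with probability at least $1-2n^2e^{-d/32}$ every matrix $[\bar w_r,\bar w_{r'}]$ with $r\ne r'$ has least singular value at least $0.6\sqrt d$. Fix such auxiliary vectors until Step 4. Every point within $\epsilon$ of $\bar w_r$ is then at distance at least $\sqrt d/2$ from the span of any point within $\epsilon$ of $\bar w_{r'}$.

Fix $f$, and take expectations over $\xi_i$. By \eqref{eq:decouple}, a product of two different brackets in $f(\xi_i)$ has expectation at most $4\nu$ in absolute value. The square of a bracket has expectation at most $\frac14\E(\Delta_r^\top\xi_i)^2\le\epsilon^2/2$. Thus
\begin{equation}\label{eq:second}
\sum_i\E f(\xi_i)^2\le\epsilon^2/2+4n\nu\le\epsilon^2\qquad\text{for every }f\in\cF .
\end{equation}

\emph{Step 2: covers.} Suppose that $\cF$ $\alpha$-shatters points $p_1,\dots,p_k$ of norm at most $3$, in the sense of Fact \ref{f:cover}. Take uniform signs $\varepsilon_i$ and apply Fact \ref{f:contraction} to each bracket. This gives
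\[
\alpha k\le\E\sup_{f\in\cF}\sum_i\varepsilon_if(p_i)\le\epsilon\,\E\Big\|\sum_i\varepsilon_ip_i\Big\|\le3\epsilon\sqrt k,
\]
so $k\le9\epsilon^2/\alpha^2$. Let $\alpha_j=2^{-j}\epsilon$ for $0\le j\le\lceil\log_2\sqrt n\rceil$. By Fact \ref{f:cover}, on any $2n$ points of norm at most $3$, the class $\cF$ has a uniform $\alpha_j$-cover of size at most $\exp(C4^j\ell^2)$.

\emph{Step 3: counting large values.} Let $N_j=C_14^j\ell^2$ with $C_1$ a large constant. Let $\mathcal E_j$ be the event that (a) holds and some $f\in\cF$ has $|f(\xi_i)|>4\alpha_j$ for at least $4N_j$ indices.

Take an independent copy $(\xi_i')$ of the data. For a fixed $f$, \eqref{eq:second} shows that the expected number of indices with $|f(\xi_i')|>2\alpha_j$ is at most $N_j/4$. So with probability at least $1/2$ there are at most $N_j$ such indices and the copy satisfies (a). Hence $\Prob[\mathcal E_j]\le2\Prob[\mathcal E_j']$, where $\mathcal E_j'$ says that both samples satisfy (a) and one $f$ has both counting properties.

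Condition on the unordered pairs $\{\xi_i,\xi_i'\}$, all of norm at most $3$, and fix a cover from Step 2. The order within each pair is uniform and independent. For an element $\hat f$ of the cover, mark the points where $|\hat f|>3\alpha_j$, and let $N$ be the number of marks. On $\mathcal E_j'$, some $\hat f$ has at least $4N_j$ marks in the first sample and at most $N_j$ in the second. For this $\hat f$, we have $N\ge4N_j$ and the two counts differ by at least $N/2$. For a fixed $\hat f$ the difference is a sum of at most $N$ independent signs, so Hoeffding's inequality bounds this probability by $e^{-N/8}\le e^{-N_j/2}$. Therefore
\[
\sum_j\Prob[\mathcal E_j]\le\sum_j2\exp(C4^j\ell^2-N_j/2)\le\frac\delta{20n}.
\]

Suppose that (a) holds and no $\mathcal E_j$ occurs. For each $j$, the values $|f(\xi_i)|\in(4\alpha_j,8\alpha_j]$ contribute at most $256N_j\alpha_j^2\le C\ell^2\epsilon^2$ to $\sum_if(\xi_i)^2$. The remaining values contribute at most $16\epsilon^2$. So $Q\le C\ell^{3/2}\epsilon$.

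\emph{Step 4: averaging.} Jointly over the data and the auxiliary vectors, the event that (a) holds and $Q>C\ell^{3/2}\epsilon$ has probability at most $\delta/(20n)+2n^2e^{-d/32}\le\delta/(10n)$. By Markov's inequality, with probability at least $1-\delta/10$ its conditional probability given the data is at most $1/n$. Under (a) we always have $Q\le2\epsilon\sqrt n$. Hence $\E_{\bar w}Q\le C\ell^{3/2}\epsilon$.
\end{proof}

Call $w$ \emph{stable for $v$} if $\|X^\top w\|_\infty\le\Gamma/4$ and $|g_v(w+\Delta)|\ge\Gamma^{-6}/2$ for all $\|\Delta\|\le\epsilon$.

\begin{Lemma}\label{lm:robust}
Suppose that (a), (b) and the bound of Lemma \ref{lm:rough} hold. For every unit vector $v$, the vector $w$ is stable for $v$ with probability at least $\Gamma^{-9}/2$.
\end{Lemma}
\begin{proof}
Put $\tilde v_i=v_i/\|\xi_i\|$. Then $g_v(w)=\sum_i\tilde v_i\phi(w^\top\xi_i)$ and $\|\tilde v\|\le2/\sigma\le\Gamma$. In the formula for $\varphi$, replace the cosine by its Taylor polynomial of degree $8\Gamma^2$. This gives a polynomial $\tilde\varphi$ with $|\varphi-\tilde\varphi|\le(e/8)^{8\Gamma^2}\le\nu$ on $[-\Gamma,\Gamma]$. Define
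\[
p(w)=\sum_i\tilde v_i\tilde\varphi(w^\top\xi_i),\qquad\Psi(w)=\sum_i\tilde v_i\psi(w^\top\xi_i).
\]
By (b) and \eqref{eq:decouple}, $\E\Psi(w)^2\le\|\tilde v\|^2((\pi\Gamma)^{-2}+n\nu)\le1$. By Lemma \ref{lm:rough}, $\E\,\osc_{\tilde v}(w)\le\Gamma^2\epsilon$. Each of the following four events therefore fails with probability at most $\Gamma^{-10}$, the last by Fact \ref{f:km}:
\[
\|X^\top w\|_\infty\le\frac\Gamma4,\qquad|\Psi(w)|\le\Gamma^5,\qquad\osc_{\tilde v}(w)\le\Gamma^{-18},\qquad\|\nabla^kp(w)\|_F\le\Gamma^{17k}|p(w)|\ \ \text{for all }k\ge1 .
\]
Assume all four, and let $\|\Delta\|\le\epsilon$. The first event gives $|(w+\Delta)^\top\xi_i|\le\Gamma$ for all $i$. So $|g_v-p-\Psi|\le\sqrt n\,\Gamma\nu\le\Gamma^{-50}$ at both $w$ and $w+\Delta$. The last event and Taylor's formula give
\[
|p(w+\Delta)-p(w)|\le(e^{\Gamma^{17}\epsilon}-1)|p(w)|\le2\Gamma^{-13}|p(w)| .
\]
Consequently
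\[
|g_v(w+\Delta)-g_v(w)|\le2\Gamma^{-13}\big(|g_v(w)|+\Gamma^5+1\big)+\Gamma^{-18}+2\Gamma^{-50}.
\]
If $|g_v(w)|\ge\Gamma^{-6}$, the right side is at most $|g_v(w)|/2$, and $w$ is stable. By Lemma \ref{lm:small}, all five conditions hold with probability at least $\Gamma^{-9}-4\Gamma^{-10}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kernel}]
The hypotheses of Lemma \ref{lm:robust} hold with probability at least $1-\delta/5$. Fix such data. Take a $\Gamma^{-8}n^{-1/2}$-net of the unit sphere of $\R^n$, of size at most $(3\sqrt n\,\Gamma^8)^n\le e^{n\Gamma}$. By the Chernoff bound, each net point has at least $m\Gamma^{-9}/4$ stable vectors among the $w_r(0)$. The total failure probability of this step is at most $\exp(n\Gamma-m\Gamma^{-9}/16)\le\delta/10$.

Now let $\|W-W(0)\|_F\le\Gamma^{-35}\sqrt m$. Let $v$ be a unit vector and $v'$ a nearest net point. At most $m\Gamma^{-10}$ units have moved by more than $\epsilon$. So at least $m\Gamma^{-9}/8$ units were stable for $v'$ and have moved by at most $\epsilon$. Each of them satisfies $\|\phi(X^\top w_r)\|\le\sqrt n\,\Gamma$, and hence
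\[
|g_v(w_r)|\ge|g_{v'}(w_r)|-\Gamma^{-7}\ge\Gamma^{-6}/4 .
\]
It follows that $v^\top H(W)v\ge\Gamma^{-21}/128\ge\Gamma^{-22}$.
\end{proof}

\section{Jointly-trained Autoencoders}

We treat the two data models together.
\begin{description}
\item[Setting I.] Assumption \ref{as:fixed} holds, $\lambda=2\lambda_0/3$, and
\[
m\ge C\Big(\frac{nq\lambda_n}{\lambda_0^2}\log\frac2\delta+\frac n{\lambda_0}\log\frac n{\lambda_0}\log\frac{2n}\delta\Big).
\]
For autoencoders the first term dominates, because $d\lambda_n\ge n$.
\item[Setting II.] Assumption \ref{as:smooth} holds, $\lambda=\Gamma^{-22}$, and $m\ge nq\Gamma^{95}$. Probabilities are over both the data and the initialization.
\end{description}
It is convenient to rescale. Put
\[
Z=W^\top X,\quad\Phi=\phi(Z),\quad D=\phi'(Z),\quad R=\sqrt q\,(Y-U),\quad M=\frac{A^\top R}{\sqrt m},\quad\cL=qL=\tfrac12\|R\|_F^2 .
\]
Then
\begin{equation}\label{eq:grad}
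\nabla_A\cL=-\frac{R\Phi^\top}{\sqrt m},\qquad\nabla_{w_r}\cL=-\sum_iM(r,i)D(r,i)x_i .
\end{equation}
Let $\cB$ be the closed ball around $\theta(0)$ of radius $B=4\|R(0)\|_F/\sqrt\lambda$.

\subsection{Gradient flow}

\begin{Theorem}[Linear convergence of gradient flow]\label{thm:flow}
In either setting, with probability at least $1-\delta$, every gradient flow from $\theta(0)$ satisfies
\[
\|Y-U(t)\|_F^2\le\exp\Big(-\frac{2\lambda t}q\Big)\|Y-U(0)\|_F^2\qquad\text{for all }t\ge0 .
\]
\end{Theorem}

We use the following claim, proved in Appendix \ref{app:claims}.

\begin{Claim}\label{cl:init}
If $m\ge C(q+\log(2n/\delta))$, then with probability at least $1-\delta/10$,
\begin{equation}\label{eq:init}
\|A(0)\|\le2\sqrt m,\qquad\max_i\|W(0)^\top x_i\|\le2\sqrt m,\qquad\|R(0)\|_F^2\le Cnq\log(2/\delta).
\end{equation}
\end{Claim}

\begin{Lemma}\label{lm:good}
In either setting, with probability at least $1-0.6\delta$, the bounds \eqref{eq:init} hold, $B\le\sqrt m$, and
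\begin{equation}\label{eq:pl}
\|\nabla_A\cL\|_F\ge\sqrt\lambda\,\|R\|_F\qquad\text{on }\cB .
\end{equation}
\end{Lemma}
\begin{proof}
In Setting I, \eqref{eq:init} gives $B^2\le0.01m\lambda_0/\lambda_n$. In Setting II it gives $B^2\le nq\Gamma^{23}\le\Gamma^{-70}m$. So $H(W)\succeq\lambda I$ on $\cB$, by Lemma \ref{lm:fixed} or Theorem \ref{thm:kernel}. Finally, $\|\nabla_A\cL\|_F^2=\mathrm{tr}(RH(W)R^\top)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flow}]
The admissible gradients form a compact convex set that is upper semicontinuous in $\theta$. So flows exist and can be continued while they are bounded; see \cite{pc} for this framework. Rescale time so that $\dot\theta=-\nabla\cL$.

An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence $\dot\Phi=D\circ\dot Z$ almost everywhere, for any choice of $\phi'(0)$, and so $\dot\cL=-\|\dot\theta\|^2$. Put $\rho=\|R\|_F$. While $\theta\in\cB$ and $\rho>0$, \eqref{eq:pl} gives
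\[
\dot\rho=-\|\dot\theta\|^2/\rho\le-\sqrt\lambda\,\|\dot\theta\|\le-\lambda\rho .
\]
The first inequality bounds the length of the path by $\rho(0)/\sqrt\lambda=B/4$, so the path never leaves $\cB$. The second gives the rate. If $\rho$ reaches zero, the flow stops.
\end{proof}

\subsection{Gradient descent}

\begin{Theorem}[Linear convergence of gradient descent]\label{thm:gd}
Suppose that one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item We are in Setting I or II, and $\eta\le q\,(2n/\lambda)^{-C\lambda_n/\lambda}$.
\item We are in Setting II, $m\ge nq\kappa^3\Gamma^{95}$, and $\eta\le q\,n^{-6}\Gamma^{-69}$.
\end{enumerate}
Then with probability at least $1-\delta$, gradient descent converges to a global minimizer, and
\[
\|Y-U(k)\|_F^2\le2\Big(1-\frac{3\eta\lambda}{4q}\Big)^k\|Y-U(0)\|_F^2\qquad\text{for all }k\ge0 .
\]
\end{Theorem}

\begin{Remark}\label{rem:step}
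For autoencoders in Setting I, the contraction factor is $1-\eta\lambda_0/(2d)$, as in \cite{nwh}. That paper takes $\eta=\Theta(\lambda_0/(n\lambda_n))$. Its treatment of activation changes uses the inequality $8\eta\lambda_n/d\le\eta\lambda_0/(8d)$, which conflicts with $\lambda_0<\lambda_n$, so we cannot reuse it. The difficulty is that a step across a kink can raise the loss to first order in $\eta$. We therefore prove descent over blocks of steps.
\end{Remark}

We work on the event of Lemma \ref{lm:good}. Put $h=\eta/q$, so that the update is $\theta\mapsto\theta-h\nabla\cL$. Fix an integer $\Lambda\ge C_2n^2/\lambda$, where $C_2$ is a large absolute constant.

A block starts at an iterate $\theta_0\in\cB$ whose residual norm $\rho=\|R_0\|_F$ satisfies $0<\rho\le\|R(0)\|_F$. In particular, $\rho\le B\le\sqrt m$. A subscript $k$ now counts steps from $\theta_0$, and is restricted to $kh\le1/\Lambda$. Let $\gamma_r=\max_k\|M_k(r,\cdot)\|$. By \eqref{eq:grad}, each step moves $w_r$ by at most $h\sqrt n\,\gamma_r$. The next claim is proved in Appendix \ref{app:claims}.

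\begin{Claim}\label{cl:block}
Within a block,
\begin{gather}
\|R_k\|_F\le1.1\rho,\qquad\|\nabla\cL_k\|\le7\sqrt n\,\rho,\qquad\sum_r\gamma_r^2\le25\rho^2,\label{eq:b1}\\
\|R_k-R_0\|_F+\|M_k-M_0\|_F\le C\sqrt n\,\|\theta_k-\theta_0\|,\label{eq:b2}\\
\|A_k-A_0+kh\nabla_A\cL_0\|_F\le0.01\,kh\|\nabla_A\cL_0\|_F .\label{eq:b3}
\end{gather}
In particular, $\|A_k-A_0\|_F\ge0.99\sqrt\lambda\,\rho kh$.
\end{Claim}

Call $k\ge1$ a \emph{checkpoint} if $kh\le1/\Lambda$ and
\begin{equation}\label{eq:check}
\cL_0-\cL_k\ge0.45\sqrt\lambda\,\rho\,\max\big\{\|\theta_k-\theta_0\|,\ \sqrt\lambda\,\rho kh\big\}.
\end{equation}
Our first lemma finds a checkpoint for any data. It chooses a scale at which few kinks matter. It then uses the squared distance as a potential together with the homogeneity of $\phi$, a device also used in \cite{jt}.

\begin{Lemma}\label{lm:tiny}
Let $J=\lceil C\lambda_n/\lambda\rceil$ with $C$ large. If $h\le\Lambda^{-J-1}$, every block has a checkpoint.
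\end{Lemma}
\begin{proof}
The sets
\[
I_j=\{(r,i):\sqrt n\,\gamma_r\Lambda^{j-1}h<|Z_0(r,i)|\le\sqrt n\,\gamma_r\Lambda^jh\},\qquad1\le j\le J,
\]
are disjoint. Choose $j$ with $\sum_{I_j}M_0(r,i)^2\le25\rho^2/J$. Put $K=\Lambda^j$, $\tau=Kh$ and $s=\max_{k\le K}\|\theta_k-\theta_0\|$. By Claim \ref{cl:block},
\begin{equation}\label{eq:s}
0.99\sqrt\lambda\,\rho\tau\le s\le7\sqrt n\,\rho/\Lambda .
\end{equation}
For $k\le K$ let $E_k=\Phi_0-D_k\circ Z_0$. Then $D_k\circ(Z_k-Z_0)=\Phi_k-\Phi_0+E_k$, so \eqref{eq:grad} gives
\begin{equation}\label{eq:star}
-\ip{\nabla\cL_k}{\theta_k-\theta_0}=\ip{R_k}{R_0-R_k}+\frac{\ip{R_k}{(A_k-A_0)(\Phi_k-\Phi_0)}}{\sqrt m}+\ip{M_k}{E_k}.
\end{equation}
The first term is at most $\cL_0-\cL_k$, and the second is at most $C\sqrt n\,s^2$.

For the third, note that an entry of $E_k$ vanishes where $|Z_0|>|Z_k-Z_0|$, and is always bounded by the corresponding entry of $|Z_0|$. Thus $\|E_k\|_F\le\sqrt{\lambda_n}\,s$ and $\ip{M_k-M_0}{E_k}\le Cns^2$. We split $\ip{M_0}{E_k}$ according to the size of $|Z_0(r,i)|$.
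\begin{itemize}
\item Above the range of $I_j$, the entries of $E_k$ vanish, since $w_r$ moves by at most $\sqrt n\,\gamma_r\tau$.
\item The set $I_j$ contributes at most $5\rho s\sqrt{\lambda_n/J}$.
\item Below the range of $I_j$, the contribution is at most $\sum_rn\gamma_r^2\tau/\Lambda\le25n\rho^2\tau/\Lambda$.
\end{itemize}
Also $\frac h2\|\nabla\cL_k\|^2\le25n\rho^2\tau/\Lambda$. By \eqref{eq:s}, these error terms add up to at most
\[
C\rho s\Big(\frac{n^{3/2}}\Lambda+\sqrt{\frac{\lambda_n}J}+\frac n{\Lambda\sqrt\lambda}\Big)\le0.01\sqrt\lambda\,\rho s .
\]
Expanding the square and using \eqref{eq:star}, we obtain
\[
\tfrac12\|\theta_{k+1}-\theta_0\|^2-\tfrac12\|\theta_k-\theta_0\|^2\le h\big(\cL_0-\cL_k+0.01\sqrt\lambda\,\rho s\big).
\]
Sum this up to the step at which the distance equals $s$. It follows that some $k<K$ has
\[
\cL_0-\cL_k\ge\frac{s^2}{2\tau}-0.01\sqrt\lambda\,\rho s\ge0.48\sqrt\lambda\,\rho s .
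\]
This $k$ is positive, and it is a checkpoint by \eqref{eq:s}.
\end{proof}

The second lemma gives inverse polynomial step sizes. It uses the fact that a unit crosses few kinks in one step unless it is near the origin.

\begin{Lemma}\label{lm:poly}
Suppose that the following hold for some $\beta\in(0,1/10)$.
\begin{enumerate}[label=(P\arabic*)]
\item $\|X_S\|^2\le\kappa$ whenever some unit vector $u$ has $|u^\top x_i|\le1/\Lambda$ for all $i\in S$.
\item $B^2\le\beta^3m$, and for each $i$ at most $4\beta m$ units have $|w_r(0)^\top x_i|\le2\beta$.
\item $\|A_T\|^2\le0.01\lambda m/\kappa$ whenever $(W,A)\in\cB$ and $|T|\le5\beta m$.
\end{enumerate}
If $h\le\Lambda^{-3}$, then $K=\Lambda^2$ is a checkpoint of every block.
\end{Lemma}
\begin{proof}
Put $\tau=Kh$, and let $w_{r,k}$ be column $r$ of $W_k$. Only units in $T_i=\{r:|Z_0(r,i)|\le\sqrt n\,\gamma_r\tau\}$ can meet the hyperplane $x_i^\perp$ during the $K$ steps. If $r\in T_i$ and $|w_r(0)^\top x_i|>2\beta$, then
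\[
\|w_{r,0}-w_r(0)\|+\sqrt n\,\gamma_r\tau>2\beta .
\]
The squares of the left sides sum over $r$ to at most $(B+5\sqrt n\,\rho/\Lambda)^2\le4B^2$. So $|T_i|\le5\beta m$ by (P2), and (P3) gives
\begin{equation}\label{eq:kinks}
\kappa\sum_i\sum_{r\in T_i}M_0(r,i)^2\le0.01\lambda\rho^2 .
\end{equation}

Fix $r$. The function $P_r(w)=\sum_iM_0(r,i)\phi(w^\top x_i)$ is $\sqrt n\,\gamma_r$-Lipschitz. Put $\zeta_r=\sqrt n\,\gamma_r\tau/\Lambda$, so that each step has length at most $\zeta_r/\Lambda$. If some of the $K$ steps start in the ball $\|w\|\le\zeta_r$, discard all steps from the first such step to the last, inclusive. The discarded steps have net displacement at most $3\zeta_r$. Together they change $P_r$ by at most $3\sqrt n\,\gamma_r\zeta_r$.

Consider a remaining step $\Delta=w_{r,k+1}-w_{r,k}$. Let $S$ be the set of $i$ for which its segment meets $x_i^\perp$. For $i\in S$ we have $r\in T_i$ and $|x_i^\top w_{r,k}|\le\|w_{r,k}\|/\Lambda$. So $\|X_S\|^2\le\kappa$ by (P1). The average slope $\bar D_i$ of $\phi$ along the step lies in $[0,1]$, and equals $D_k(r,i)$ for $i\notin S$. Hence
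\[
P_r(w_{r,k+1})-P_r(w_{r,k})=\frac{\|\Delta\|^2}h+\ip e\Delta\ge\frac{\|\Delta\|^2}{2h}-\frac h2\|e\|^2,
\]
where
\begin{align*}
e&=\sum_{i\in S}M_0(r,i)\big(\bar D_i-D_k(r,i)\big)x_i+\sum_i(M_0-M_k)(r,i)D_k(r,i)x_i,\\
\tfrac12\|e\|^2&\le\kappa\sum_{i:\,r\in T_i}M_0(r,i)^2+n\|(M_0-M_k)(r,\cdot)\|^2 .
\end{align*}
By the Cauchy--Schwarz inequality, the terms $\|\Delta\|^2/(2h)$ of the remaining steps sum to at least $\|w_{r,K}-w_{r,0}\|^2/(4\tau)-5\zeta_r^2/\tau$. Now sum over $r$, using \eqref{eq:b1}, \eqref{eq:b2} and \eqref{eq:kinks}:
\begin{align*}
\ip{M_0}{\Phi_K-\Phi_0}&\ge\frac{\|W_K-W_0\|_F^2}{4\tau}-\rho^2\tau\Big(0.01\lambda+\frac{Cn}\Lambda+\frac{Cn^3}{\Lambda^2}\Big)\\
&\ge\frac{\|W_K-W_0\|_F^2}{4\tau}-0.02\lambda\rho^2\tau .
\end{align*}

Write $s_A=\|A_K-A_0\|_F\ge0.99\sqrt\lambda\,\rho\tau$ and $s=\|\theta_K-\theta_0\|$. Expanding the loss gives
\begin{align*}
\cL_0-\cL_K={}&-\ip{\nabla_A\cL_0}{A_K-A_0}+\ip{M_0}{\Phi_K-\Phi_0}\\
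&+\frac{\ip{R_0}{(A_K-A_0)(\Phi_K-\Phi_0)}}{\sqrt m}-\tfrac12\|R_K-R_0\|_F^2 .
\end{align*}
The first term is at least $0.97s_A^2/\tau$ by \eqref{eq:b3}. The last two together are at least $-Cns^2\ge-0.01s^2/\tau$. Therefore
\[
\cL_0-\cL_K\ge\frac{0.69s_A^2+0.24s^2}\tau\ge\frac{0.8\,s_As}\tau\ge0.79\sqrt\lambda\,\rho s .
\]
Since $s\ge s_A$, this implies \eqref{eq:check}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gd}]
Suppose first that every block has a checkpoint. Let $\rho'$ be the residual norm there. Since $\cL_0-\cL_k\le\rho(\rho-\rho')$, \eqref{eq:check} gives
\[
\|\theta_k-\theta_0\|\le\frac{\rho-\rho'}{0.45\sqrt\lambda},\qquad\rho'\le e^{-0.45\lambda kh}\rho .
\]
Start a block at $\theta(0)$ and a new block at each chosen checkpoint. If the residual there is zero, the iteration stops. The first inequality telescopes, so all checkpoints lie in $\cB$ and the construction continues. It also shows that the checkpoints converge. By \eqref{eq:b1}, so do all iterates.

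If a checkpoint is iterate number $k$ overall, the second inequality gives $\|R(k)\|_F^2\le e^{-0.9\lambda hk}\|R(0)\|_F^2$. Between checkpoints we lose a factor of at most $1.21e^{0.9\lambda/\Lambda}\le2$. Finally, $e^{-0.9\lambda h}\le1-\frac34\lambda h$. It remains to show that checkpoints exist.

\medskip\noindent\textbf{Choice of $\Lambda$ in case (a).} Take $\Lambda=\lceil C_2n^2/\lambda\rceil$. The bound on $\eta$ gives $h\le\Lambda^{-J-1}$, and Lemma \ref{lm:tiny} applies.

\medskip\noindent\textbf{Choice of $\Lambda$ and $\beta$ in case (b).} Take $\Lambda=n^2\Gamma^{23}$ and $\beta=\Gamma^{-24}/\kappa$, so that $h\le\Lambda^{-3}$. Condition (P1) follows from Claim \ref{cl:position}(c) and \eqref{eq:kappa}.

The bound on $m$ gives $B^2\le nq\Gamma^{23}\le\beta^3m$. We have $\Prob[|w_r(0)^\top x_i|\le2\beta]\le2\beta$, so (P2) fails with probability at most $ne^{-c\beta m}$.

For (P3), apply Fact \ref{f:rmt} to each of the at most $\exp(C\beta m\log(1/\beta))$ sets of size $\lfloor5\beta m\rfloor$. Since $q\le\beta m$, with probability at least $1-2e^{-\beta m}$ all of them satisfy $\|A(0)_T\|^2\le C\beta m\log(1/\beta)$. As $\log(1/\beta)\le\Gamma$, on $\cB$ we get
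\[
\|A_T\|^2\le C\beta m\Gamma+2B^2\le0.01\lambda m/\kappa .
\]
So Lemma \ref{lm:poly} applies. The additional failure probabilities total at most $0.3\delta$.
\end{proof}

\appendix
\section{Useful Facts}

\begin{Fact}[{\cite[Lemma 1.6]{km}}]\label{f:km}
Let $p$ be a polynomial of degree at most $N$ on $\R^d$, let $w\sim\cN(0,I)$, and let $\beta\in(0,1)$. With probability at least $1-\beta$,
\[
\|\nabla^kp(w)\|_F\le\frac{CN^3}\beta\|\nabla^{k-1}p(w)\|_F\qquad\text{for all }1\le k\le N .
\]
Here $\nabla^kp$ is the tensor of partial derivatives of order $k$.
\end{Fact}

\begin{Fact}[{\cite{abch}, \cite[Theorem 12.8]{ab}}]\label{f:cover}
Say that $\cF$ $\alpha$-shatters $p_1,\dots,p_k$ if there are numbers $t_i$ such that, for all signs $\varepsilon_i$, some $f\in\cF$ has $\varepsilon_i(f(p_i)-t_i)\ge\alpha$ for every $i$. Let $\cF$ map a set of $N$ points to $[-b,b]$, and let $\alpha\le b$. If no set of more than $k\ge1$ points is $(\alpha/4)$-shattered, then $\cF$ has an $\alpha$-cover in the uniform norm of size at most $\exp(Ck\log^2(CNb/\alpha))$.
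\end{Fact}

\begin{Fact}[{\cite[Theorem 4.12]{lt}}]\label{f:contraction}
Let $f_1,\dots,f_k$ be $b$-Lipschitz functions vanishing at zero, let $T\subset\R^k$ be bounded, and let the $\varepsilon_i$ be independent uniform signs. Then $\E\sup_{t\in T}|\sum_i\varepsilon_if_i(t_i)|\le2b\,\E\sup_{t\in T}|\sum_i\varepsilon_it_i|$.
\end{Fact}

\begin{Fact}[{\cite[Theorem 1.1]{tropp}}]\label{f:chernoff}
Let $\Sigma$ be a sum of independent positive semi-definite $n\times n$ matrices of norm at most $b$, and let $\mu=\lambda_{\min}(\E\Sigma)$. Then $\Prob[\lambda_{\min}(\Sigma)\le(1-t)\mu]\le ne^{-t^2\mu/(2b)}$ for $t\in[0,1]$.
\end{Fact}

\begin{Fact}[{\cite[Sections 4.6 and 7.3]{ver}}]\label{f:rmt}
With probability at least $1-2e^{-t^2/2}$, the singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt N$. With probability at least $1-2e^{-t^2}$, an $N\times k$ matrix of independent uniform signs has norm at most $\sqrt N+C(\sqrt k+t)$.
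\end{Fact}

\section{Proof of Supporting Claims}\label{app:claims}

\begin{proof}[Proof of Claim \ref{cl:position}]
Part (a) fails with probability at most $ne^{-cd}$.

For (b), condition on the other vectors and project orthogonally to them and to $b_i$. The squared distance is at least $\sigma^2/d$ times a chi-squared variable with at least $d-4$ degrees of freedom. A union bound gives failure probability at most $Cn^4e^{-cd}$.

For (c), we may assume $n\ge2d$. Put $t=\sigma^2/(600n^2)$, and take a $t$-net of the sphere of size at most $(3/t)^d$. If (a) holds and (c) fails, some net point $u'$ has $|\xi_i^\top u'|\le6t$ for $2d$ indices. For a fixed $u'$ these events are independent, and each has probability at most $5t\sqrt d/\sigma$. The total probability is at most
\[
\Big(\frac3t\Big)^d\Big(\frac{en}{2d}\Big)^{2d}\Big(\frac{5t\sqrt d}\sigma\Big)^{2d}\le e^{-d}.
\]

For (d), apply Fact \ref{f:rmt} with $t^2=Cd\ell$ to each of the at most $n^{2d}$ sets of size $\min(n,2d)$. With probability at least $1-\delta/20$, all matrices $[\xi_i]_{i\in S}$ have norm at most $C\sqrt\ell$. By (b), normalizing the columns costs a factor of at most $2$.

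Since $d\ge C_0\ell$, the failure probabilities total at most $\delta/10$.
\end{proof}

\begin{proof}[Proof of Claim \ref{cl:init}]
By Fact \ref{f:rmt}, the first two bounds hold with probability at least $1-\delta/20$. Condition on a $W(0)$ that satisfies the second. Each entry $z$ of $\sqrt q\,U(0)$ is a sum of random signs whose squared coefficients total at most $4$. Hence $\E e^{z^2/16}\le\sqrt2$. Jensen's inequality over the $nq$ entries gives $\E\exp(\|U(0)\|_F^2/(16n))\le\sqrt2$. The third bound follows from Markov's inequality and $\|Y\|_F^2\le n$.
\end{proof}

\begin{proof}[Proof of Claim \ref{cl:block}]
Within distance $2\sqrt m$ of $\theta(0)$, \eqref{eq:init} gives $\|A\|\le4\sqrt m$ and $\|\Phi\|_F\le4\sqrt{mn}$. The map $W\mapsto\Phi$ is $\sqrt n$-Lipschitz in the Frobenius norm. So in this region $\theta\mapsto R$ is $6\sqrt n$-Lipschitz, and $\|\nabla\cL\|\le6\sqrt n\,\|R\|_F$.

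If the first two bounds in \eqref{eq:b1} hold before step $k$, then $\|\theta_k-\theta_0\|\le7\sqrt n\,\rho/\Lambda\le\sqrt m$. So $\theta_k$ lies in the region, and $\|R_k-R_0\|_F\le42n\rho/\Lambda\le0.1\rho$. This proves those two bounds by induction.

Since $\rho\le\sqrt m$, any two iterates of the block satisfy
\[
\|M_k-M_l\|_F\le4\|R_k-R_l\|_F+1.1\|A_k-A_l\|_F\le C\sqrt n\,\|\theta_k-\theta_l\| .
\]
This gives \eqref{eq:b2}. By the triangle inequality in $\ell_2$,
\[
\Big(\sum_r\gamma_r^2\Big)^{1/2}\le\|M_0\|_F+\sum_{k\ge1}\|M_k-M_{k-1}\|_F\le4\rho+\frac{Cn\rho}\Lambda\le5\rho .
\]
Finally, by \eqref{eq:grad} and \eqref{eq:pl},
\[
\|\nabla_A\cL_k-\nabla_A\cL_0\|_F\le Cn\|\theta_k-\theta_0\|\le\frac{Cn^{3/2}\rho}\Lambda\le0.01\|\nabla_A\cL_0\|_F .
\]
Summing over the steps gives \eqref{eq:b3}.
\end{proof}

\end{document}
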